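\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\begin{document}

\newtheorem{mytheorem}{Proposition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}

\title{A Short Proof that Breaking Symmetry with Any Simple Ordering is Intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An ordering on assignments is simple if we can convert between an assignment and its position in polynomial time. Walsh showed that every simple ordering has a symmetry group, acting on complete assignments, for which recognizing the smallest member of a symmetry class is NP-hard (under Turing reductions). His proof rests on an earlier hardness theorem for row and column symmetry. We give a short proof that assumes only the NP-hardness of 3-SAT. Our group just reverses the signs of literals in clauses, and the reduction is checked in two cases.
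\end{abstract}

\section{Introduction}

A solver that ignores symmetry may explore many copies of the same solution. The standard remedy is to order the assignments and keep only the smallest in each symmetry class. Crawford {\it et al.} showed that this test is NP-hard for the lexicographical ordering and a matrix with interchangeable rows and columns \cite{cglr}. Other orderings are available, such as the Gray code ordering and Snake-Lex \cite{snake}. However, Walsh proved that every {\em simple} ordering has a symmetry group for which the test is NP-hard \cite[Proposition 5]{walsh}. The same result and proof appear in a paper of Narodytska and Walsh \cite[Proposition 3]{nw}.

That proof, the only one we know of, has two parts. The first carries row and column symmetry from the lexicographical ordering to the given one by matching up positions. The second, which holds all the difficulty, is the theorem of Crawford {\it et al.}, a reduction from the clique problem. Such a reduction has to show more than that a clique yields a smaller matrix. When there is no clique, it has to output a matrix which no permutation of rows and columns improves, even though this matrix encodes an arbitrary graph.

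Can we avoid this work? The theorem lets us choose the group, and we choose one for which both directions are immediate. A symmetry will be a truth assignment. It brings the clauses that it falsifies to the front of a bit string, and it records itself in the next few bits. The comparison is always settled within these two blocks, so the rest of the string never has to be put in order. The proof needs no graphs, matrices or gadgets, and no earlier result about symmetry.

Several ingredients come from earlier work. Letting a group act on positions is the idea of \cite{walsh,nw}. Making a witness produce a leading run of zeros goes back to Babai and Luks \cite{bl}. Hardness for the lexicographical ordering is already known for abelian groups \cite{bl,lr}. Closest to our encoding are the constructions of Scheder and Tantow \cite{st}, who list forbidden positions first, and who flip an input of a gate by permuting a small table of bits. Their results concern {\em finding} a global or local minimum when the group is part of the input. Here we must {\em test} a given assignment, with one fixed group for each number of variables. Finally, weakening a formula so that it has a known model is a standard device, a form of which is used in \cite[Proposition 2]{walsh}.

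\section{Background}

For each $n$, we have $n$ variables, each with a finite domain of at least two values. An {\em ordering} $\preceq$ gives, for each $n$, a total order on the complete assignments. Positions in this order are counted from 0 and written in binary. The ordering is {\em simple} iff the map from assignments to positions and its inverse can both be computed in time polynomial in $n$.

A {\em symmetry} is a bijection on complete assignments that preserves solutions. We need no problem constraints, so every assignment is a solution. The {\em symmetry class} of $A$ under a group $\Sigma$ of symmetries is $\{\sigma(A) \mid \sigma \in \Sigma\}$. This definition of symmetry is the one in \cite{nw}, where it is noted that the theorem requires it. The background section of \cite{walsh} gives a narrower definition, by bijections on variable-value pairs, but the proof there also constructs bijections on complete assignments. We return to the narrower definition in Section 4.

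To show that an assignment is {\em not} smallest, it is enough to name a symmetry that improves it. The test is therefore in coNP, both for the group in \cite{walsh} and for ours. In both cases, ``NP-hard'' has to mean hard under polynomial time Turing reductions, unless NP $=$ coNP. We prove coNP-completeness under many-one reductions, which implies this. We use the fact that 3-SAT, satisfiability of a conjunction of clauses with three literals each, is NP-complete \cite{karp}.

\section{Breaking symmetry is intractable}

Take propositional letters $p_1,\ldots,p_k$. A {\em 4-clause} is a disjunction of four literals, in order and with repetition allowed, so there are $(2k)^4$ of them. It is {\em positive} iff none of its literals is negated. For $v \in \{0,1\}^k$, let $C^v$ be the 4-clause $C$ with the sign of $p_i$ reversed whenever $v_i=1$. If we also read $v$ as a truth assignment, this operation makes the true literals negative and the false literals positive. Hence
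\begin{equation}\label{key}
C^v \mbox{ is positive \ iff \ } v \mbox{ falsifies } C.
\end{equation}
This is all we need for the theorem of \cite{walsh,nw}.

\begin{mytheorem}
For every simple ordering $\preceq$, there are symmetry groups $\Sigma_n$, one for each number $n$ of variables, such that testing whether an assignment is the $\preceq$-smallest member of its symmetry class is coNP-complete, and hence NP-hard.
\end{mytheorem}
\myproof
(Group)
Identify each of the first $2^n$ assignments with its position, a string of $n$ bits. Later assignments, if there are any, will be fixed by every symmetry. The identification takes polynomial time in both directions, and it turns $\preceq$ into the lexicographical ordering.

Let $k$ be the largest integer with $(2k)^4+k \leq n$. Give every 4-clause its own bit, and lay out the string as
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\ positive 4-clauses \ & \ a tag of $k$ bits \ & \ other 4-clauses \ & \ spare bits \ \\
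\hline
\end{tabular}
\end{center}
with the 4-clauses of each block in alphabetical order. For $v \in \{0,1\}^k$, let $\sigma_v$ move the bit of each $C$ to the place of $C^v$, and replace the tag $t$ by the bitwise exclusive or $t \oplus v$. Then $\sigma_0$ is the identity and $\sigma_u\sigma_v=\sigma_{u\oplus v}$, so these maps form a group $\Sigma_n$.

(Hardness)
Reduction from 3-SAT. Given a formula $\varphi$ on $p_2,\ldots,p_k$, let $n=(2k)^4+k$. Let $A$ be the string with tag $10\cdots0$, with a 1 for $\neg p_1 \vee D$ for each clause $D$ of $\varphi$, and with a 0 for every other 4-clause. We can build $A$ in polynomial time, and its first block is all zeros. Consider any $v \neq 0$.
\begin{enumerate}
\item If $v_1=0$, then $\sigma_v$ increases the tag of $A$. The first block cannot decrease, so $\sigma_v(A) \succ A$.
\item If $v_1=1$, then $\sigma_v$ decreases the tag of $A$. So $\sigma_v(A) \prec A$ iff the first block remains all zeros. By (\ref{key}), this happens iff $v$ satisfies every $\neg p_1 \vee D$, that is, iff $v$ satisfies $\varphi$.
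\end{enumerate}
Thus $A$ is smallest in its symmetry class iff $\varphi$ is unsatisfiable.

(Membership)
An assignment $B$ fails to be smallest iff $\sigma_v(B) \prec B$ for some $v$, and a given $v$ can be checked in polynomial time.
\myqed

\medskip
Walsh calls an example artificial when its hardness is hidden in the ordering or in the description of the group \cite[Section 3]{walsh}. Neither happens here. The group $\Sigma_n$ does not depend on $\varphi$. It is generated by $k$ commuting involutions, and each of its elements can be applied in polynomial time. We can even decide in polynomial time whether two assignments are symmetric, since their tags determine the only possible $v$.

\section{The Gray code and Snake-Lex orderings}

The Gray code and Snake-Lex orderings are simple, so Proposition 1 covers them. For these orderings, the construction also meets the narrower definition of symmetry.

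\begin{mytheorem}
For the lexicographical, Snake-Lex and Gray code orderings on 0/1 variables, the groups in Proposition 1 can be chosen to act on variable-value pairs.
\end{mytheorem}
\myproof
In the lexicographical ordering, an assignment is its own position. So $\sigma_v$ permutes some variables and interchanges the two values of some others. Snake-Lex is the lexicographical ordering for a different listing of the variables, so the same applies. (For a square matrix, take $n=(4k^2+1)^2$ in the reduction and set the spare bits to 0.)

In the Gray code ordering, the $i$th bit of the position of an assignment is the parity of its first $i$ bits. Hence $x_1x_1x_2x_2\cdots x_nx_n$ has position $x_10x_20\cdots x_n0$, and doubled strings compare in the Gray code ordering as the original strings do lexicographically. On $2n$ variables, let the symmetry $\sigma_v$ of the lexicographical case act simultaneously on the odd and on the even numbered variables. The double of $A$ is then smallest in its class iff $\varphi$ is unsatisfiable. For an odd number of variables, take the trivial group.
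\myqed

\medskip
The doubling step is the cloning trick of \cite[Section 5]{nw}.

\section{Conclusions}

We have shown by one direct reduction from 3-SAT that every simple ordering has a group of symmetries on complete assignments for which recognizing smallest assignments is coNP-complete. The argument needs only two facts: reversing signs makes exactly the falsified clauses positive, and a tag settles all ties. As in \cite{walsh,nw}, the group depends on the ordering. It acts on variable-value pairs for the three orderings of Proposition 2, but we do not claim this for an arbitrary simple ordering. For the different question in which the group is fixed and the representatives may be chosen freely, see Anders {\it et al.} \cite{abr}.

\section*{Appendix: Row and column symmetry}

Nothing above depends on this appendix. The proof in \cite{walsh} uses a particular group, a copy of row and column symmetry. For readers who want that very group, we give a self-contained proof for it too. The result is not new, and the plan of reducing from the clique problem through the incidence matrix of an enlarged graph is due to Crawford {\it et al.} \cite{cglr}. We use parallel edges to settle ties.

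\begin{mytheorem}
For every simple ordering on 0/1 variables, the test in Proposition 1 is also coNP-complete for the following group on $n^2$ variables: write the position of an assignment, row by row, as an $n$ by $n$ matrix, and permute its rows and columns.
\end{mytheorem}
\myproof
Membership is as before, and we may again compare positions lexicographically. Consider the incidence matrix of a loopless multigraph, with a row for each edge and a column for each vertex. Number the columns from the right. In increasing order, the possible rows have their ones in columns $\{1,2\},\{1,3\},\{2,3\},\{1,4\},\ldots$ The {\em profile} of an order on the vertices is the list $(m_{12},m_{13},m_{23},m_{14},\ldots)$ of the multiplicities of these rows. For a fixed vertex order, sorting the rows gives the smallest matrix. One vertex order gives a smaller sorted matrix than another iff its profile is lexicographically larger.

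Deciding whether a graph $G$ has a clique of size $k$, where $3 \leq k \leq |V(G)|$, is NP-complete \cite{karp}. Name the vertices of $G$ as $k+1,\ldots,N$ and add {\em decoys} $1,\ldots,k$. Give multiplicity $N+1$ to each edge of $G$ and to each pair of decoys, except that $\{k-1,k\}$ gets multiplicity $N$. Join each decoy to each vertex $j$ of $G$ by $N+1-j$ edges. This number is positive and less than $N$. Append isolated vertices until the matrix is square. Let $A$ be the sorted matrix for this vertex order.

If $G$ has a clique of size $k$, putting it first gives a larger profile, so $A$ is not smallest. Suppose it has none, and take any vertex order whose profile is at least that of $A$. No multiplicity exceeds $N+1$, so the first $k$ vertices are pairwise joined by $N+1$ edges, except that the last pair may have only $N$. They are not a clique of $G$, so they are the decoys, and the two profiles agree on the first $k$ places.

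Now let $k<j\leq N$, and suppose that places $k+1,\ldots,j-1$ hold vertices $k+1,\ldots,j-1$ respectively. All decoys are joined to $G$ in the same way, so the profiles agree before the entry $m_{1j}$. This entry must therefore be at least $N+1-j$, which forces vertex $j$ into place $j$. By induction, this holds up to place $N$, after which only isolated vertices remain. The profiles are thus equal, and $A$ is smallest.
\myqed

\end{document}
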